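\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eW}{\varepsilon_W}

\title{Learning to Help under a Hard Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device with a fixed classifier can defer difficult queries to a server, but servers ration access: at most $k$ of any $W$ consecutive queries may be deferred. The Learning to Help (L2H) framework has so far enforced such a limit only on average. When it is enforced in every window, the optimal rejector solves a Markov decision process with exponentially many states. Known tractable policies for constraints of this kind are only guaranteed to come within $\widetilde O(W^{1/3})$ of the optimal loss per window. We give an explicit rejector that comes within $O(\log^2W)$, when $k$ is a fixed fraction of $W$ and the gain from deferring has a positive Lipschitz density near the decision threshold. It compares the rank of each query with a ratio of two determinants, and this ratio depends on the data distribution through a single number. We also obtain the Bayes risk in closed form up to $O(\log^2W/W)$, show that every near-optimal rejector must imitate ours, and prove a consistency bound for a learned server and rejector. Finally, about $W^{1/3}$ bits of memory are necessary and sufficient to attain the second-order term of the Bayes risk. Token buckets and rules based on the remaining quota do not attain it.
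\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier that ships on a small device often cannot be replaced. In Learning to Help (L2H), such a \emph{client} is supported by a \emph{server} classifier, and a \emph{rejector} on the device chooses which queries to send \citep{wu2024,wu2025}. If each request has a price, the rejector can treat queries one at a time. It defers whenever the expected gain exceeds the price.

\citet{wu2025} point out that access is often sold in another way. A subscriber may ask a fixed number of questions per hour. They call this the \textsc{Bounded Reject Rate} (BRR) setting and set two goals: the device should pick the queries that benefit most from the server, and its actual reject rate should stay below the bound. Their method randomizes each decision independently, which controls the expected rate. A server that counts requests in a rolling window will find it over the limit about half of the time.

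We study the limit as such a server enforces it: at most $k=\lfloor qW\rfloor$ deferrals among any $W$ consecutive queries. Each deferral then blocks one unit of quota for exactly $W$ steps. The value of waiting depends on when each of the outstanding units will return, so dynamic programming has $2^{\Omega(W)}$ states. We show that the problem nevertheless has an essentially explicit solution.
\begin{itemize}
\item \textsc{Bayes risk.} The optimal risk exceeds the optimum under an average limit by an explicit multiple of $W^{-2/3}$, up to $O(\log^2W/W)$ (Theorem~\ref{thm:bayes}).
\item \textsc{Bayes rule.} A \emph{determinantal rejector}, which uses $O(W^2)$ arithmetic operations per query, loses $O(\log^2W)$ per window against the best online rejector. Every near-optimal rejector has nearly the same deferral probabilities (Theorem~\ref{thm:main}). The guarantee extends to learned models (Theorem~\ref{thm:learn}).
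\item \textsc{Memory.} Rejectors with $o(W^{1/3})$ bits of memory lose $\Omega(W^{1/3})$ per window against the best one. So do rejectors that use only the remaining quota. Slightly more than $W^{1/3}\log^2W$ bits bring this loss down to $o(W^{1/3})$ (Theorem~\ref{thm:memory}).
\end{itemize}
The proof has two parts. First we solve the control problem exactly, for all $W$ and $k$, when the gain has a logistic law. A bounded loss never produces this law. We therefore prove a universality result, which transfers both the value and the policy to every sufficiently regular law.

\subsection*{Related works}

\paragraph{Abstention, deferral and L2H.} The reject option goes back to \citet{chow}. Consistent surrogates are known for deferral \citep{mozannar}, for a separate rejector \citep{mao} and for a fixed client \citep{wu2024,wu2025}. When the expected reject rate is bounded, the optimal rule thresholds a score at a quantile \citep{denis,okati}. In these models the decisions for different queries do not interact.

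\paragraph{Offloading under rate control.} \citet{chakrabarti} compute optimal offloading thresholds under a token bucket, where the state is one number. \citet{guan} discusses why rolling windows are used in practice despite their memory cost. If the quota instead resets at fixed times, each period is a multisecretary problem, with logarithmic regret for regular laws \citep{lueker,bray}. \citet{hosseini} impose exact sliding-window constraints on linear bandits, where the task is to learn a fixed reward function.

\paragraph{Reusable resources.} A unit of quota is a reusable resource with a deterministic usage time \citep{levi,lei}. The closest work is that of \citet{balseiro}, who allow general usage times with Poisson arrivals. For smooth rewards they show that policies depending only on the remaining stock lose $\widetilde\Theta(k^{1/3})$ against the fluid relaxation. Their lower bound is for that class of policies, which they introduce because the full dynamic program is intractable. \citet{kim} found the same exponent in a Markovian queue. We work in discrete time and measure loss against the optimal policy itself.

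\paragraph{Exactly solvable models.} Control with a relative-entropy cost reduces to a linear eigenproblem \citep{todorov}. Ours is a weighted form of the eigenproblem for sliding-window constrained sequences \citep{tandon}. Our eigenvector is modelled on the Bethe wave functions of the totally asymmetric exclusion process on a ring, whose roots solve an equation of the same type \citep{gwa,motegi}. The picture of non-crossing lines in Section~\ref{sec:bayes} is due to \citet{pokrovsky}. The universality proof uses the min-plus shaper of network calculus \citep{leboudec} and a drift argument in the style of \citet{hajek}.

\section{Problem formulation}\label{sec:formulation}

Queries $(X_t,Y_t)$, $t\ge1$, are i.i.d., with labels in $[K]$ and $\eta_i(x)=P(Y=i\mid X=x)$. The client classifier $m$ is fixed. We choose a server classifier $e$ and an online rejector $r$. The rejector sets $a_t=1$ (\textsc{remote}) or $a_t=0$ (\textsc{local}) using $X_t$, all earlier queries and labels, and private randomness. Let $N_t=a_1+\dots+a_t$, with $a_t=N_t=0$ for $t\le0$. The rejector is \emph{feasible} if, almost surely,
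\begin{equation}\label{eq:quota}
N_t-N_{t-W}\le k\qquad\text{for all }t.
\end{equation}

\subsection{Generalized 0-1 loss under a rate limit}

We use the loss of \citet{wu2025}, with reject cost $c_e\ge0$ and inaccuracy cost $c_1>0$:
\[
R(r,e)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\Big[(1-a_t)\one_{m(X_t)\ne Y_t}+a_t\big(c_e+c_1\one_{e(X_t)\ne Y_t}\big)\Big].
\]
The Bayes risk $R^*_W$ is the infimum over all $e$ and all feasible $r$. The \emph{gain} from deferring $x$ is
\[
\Delta_e(x)=1-\eta_{m(x)}(x)-c_e-c_1\big(1-\eta_{e(x)}(x)\big).
\]
It is maximized pointwise by $e^B(x)=\arg\max_i\eta_i(x)$. We write $\Delta=\Delta_{e^B}$.

\begin{assumption}\label{ass}
The rate $q\in(0,1)$ is fixed and $k=\lfloor qW\rfloor$. There is $\tau>0$ with $P(\Delta(X)>\tau)=q$. Near $\tau$, the law of $\Delta(X)$ has a Lipschitz density $f$, and $f(\tau)>0$.
\end{assumption}

This assumption is in force throughout. The condition $\tau>0$ says that the limit binds. Away from $\tau$ the law is arbitrary. In particular, i.i.d.\ idle slots and announced server outages can be included as queries of gain zero. All asymptotics are as $W\to\infty$. Positive constants $c,C$ depend only on $q$ and the law of $\Delta(X)$, and may change from line to line. We write
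\begin{equation}\label{eq:params}
\sigma^2=q(1-q),\qquad \theta=\frac{\tau f(\tau)}{\sigma^2},\qquad
\mu_W=\frac12\Big(\frac{3\pi\sigma\theta}{W}\Big)^{2/3},\qquad \eW=\frac{\log^2W}{W}.
\end{equation}

Let $Q$ be the nonincreasing quantile function of $\Delta(X)$. The \emph{rank} of query $t$ is the uniform variable $U_t$ with $\Delta(X_t)=Q(U_t)$, where ties are broken at random. By the Neyman--Pearson lemma, the largest expected gain of a rule that defers with probability $p$ is $g(p)=\int_0^pQ$. It is attained by deferring when $U_t<p$. If the limit only had to hold on average, the optimal risk would thus be
\[
R_q=P(m(X)\ne Y)-g(q).
\]

A \emph{schedule} is a sequence $a_t=\one\{U_t<p_t\}$, where $p_t\in[0,1]$ is a function of $U_1,\dots,U_{t-1}$ and an independent seed. A schedule is a rejector, and with $e^B$ its expected gain at time $t$ is $\E g(p_t)$. Conversely, any rejector defines a schedule with the same law of decisions, through $p_t=P(a_t=1\mid a_1,\dots,a_{t-1})$. The expected gain of that rejector is at most $\E g(p_t)$, whatever the server.

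For a bounded process $\xi$, let $\av{\xi}$ be the limit of $n^{-1}\sum_{t\le n}\E\xi_t$ along a fixed nonprincipal ultrafilter. This is the ordinary limit whenever one exists. Our estimates do not depend on the ultrafilter, so they also bound the upper and lower limits.

\subsection{Bayes risk}\label{sec:bayes}

\begin{theorem}\label{thm:bayes}
The Bayes risk under the rate limit \eqref{eq:quota} is
\[
R^*_W=R_q+\frac12\left(\frac{3\pi\,\tau\,q(1-q)}{\sqrt{f(\tau)}\;W}\right)^{2/3}+O\!\left(\frac{\log^2W}{W}\right).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The following intuition is not used there. Cut the path $N_t$ into pieces of length $W$, lower each piece by $k$ relative to the previous one, and draw them over the same interval. Then \eqref{eq:quota} says that the pieces do not cross. Their spacing is the unused quota. A mean spacing $B$ wastes a gain of $\tau B/W$ per query. Keeping many random walks apart at this spacing takes relative entropy $\pi^2\sigma^2/(6B^2)$ per step, and each unit of relative entropy costs $\sigma^2/f(\tau)$ in gain. Minimizing the sum over $B$ gives the middle term.

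\section{The determinantal rejector}\label{sec:det}

Let $1\le k\le W-2$, and put $d=W-k$ and $\rho=(k+1)/W$. The quota says that every window contains at least $d$ local answers. The state before query $t$ is the list $s=(s_1<\dots<s_d)$ of the last $d$ times at which the answer was local. Initially $s=(1-d,\dots,0)$. Feasibility gives $s_d<t\le s_1+W$, and deferral is allowed exactly when $t<s_1+W$. We call an increasing integer tuple \emph{admissible} if $s_d<s_1+W$.

Let $r_0=\rho^\rho(1-\rho)^{1-\rho}$. The function $\phi(z)=z(1-1/z)^{1-\rho}$ is analytic off $[0,1]$ and maps $\{|\phi|>r_0\}$ bijectively onto $\{|\zeta|>r_0\}$ (Appendix~\ref{app:exact}). Given a parameter $\mu>0$, define
\begin{equation}\label{eq:roots}
z_l=\phi^{-1}\Big(r_0\exp\big(\mu+\ii\pi(2l-d-1)/W\big)\Big),\qquad l=1,\dots,d.
\end{equation}
These are $d$ distinct roots of
\begin{equation}\label{eq:bethe}
z^{k+1}(z-1)^{d-1}=\Omega,\qquad\text{where }\Omega=(-1)^{d-1}\omega\text{ and }\omega=r_0^W\exp(\mu W).
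\end{equation}
Define vectors in $\mathbb C^d$, a $d\times d$ matrix and a normalized determinant by
\[
v(t,j)=\big(z_l^{\,t}(1-1/z_l)^j\big)_{l\le d},\quad
M(s)=\big[v(s_1,0),\dots,v(s_d,d-1)\big],\quad
h(s)=\frac{\det M(s)}{\det M(0,\dots,d-1)}.
\]
The denominator is a Vandermonde determinant in the $z_l-1$, so it is nonzero. The \emph{determinantal rejector} $r_\mu$ defers query $t$ if and only if $U_t<p^*_t$, where
\begin{equation}\label{eq:policy}
p_t^*=\frac{F_{t+1}(s)}{F_t(s)},\qquad F_t(s)=\sum_{u=t}^{s_1+W}h(s_2,\dots,s_d,u).
\end{equation}
Each sum telescopes to a single determinant; see \eqref{eq:telescope}. For any other feasible schedule, $p_t^*$ denotes \eqref{eq:policy} evaluated at that schedule's own state.

\subsection{Positivity and exact optimality}

Let $\KL(p\|p')$ be the Bernoulli relative entropy, and let $A=\prod_lz_l$.

\begin{proposition}\label{prop:exact}
For all $1\le k\le W-2$ and $\mu>0$, the following hold.
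\begin{enumerate}
\item[(a)] $A>0$, and $h(s)>0$ for every admissible $s$. Hence $0\le p^*_t<1$, and $p_t^*=0$ exactly when the quota is exhausted. In particular, $r_\mu$ is feasible on every input stream.
\item[(b)] With $\vartheta=(\log(A/\rho)-\mu)/(1-\rho)$, every feasible schedule satisfies
\begin{equation}\label{eq:identity}
\av{\KL(p\|\rho)+\vartheta(\rho-p)}=\mu+\av{\KL(p\|p^*)}.
\end{equation}
\item[(c)] If $k=\lfloor qW\rfloor$ and $\mu W^{2/3}$ stays in a compact subset of $(0,\infty)$, then
\[
\vartheta=\frac{W(2\mu)^{3/2}}{3\pi\sigma}+O(W^{-1/3}).
\]
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:exact}. For a logistic gain, $g$ is a multiple of the binary entropy plus a linear function. Part (b) therefore says that $r_\mu$ is exactly optimal for a logistic gain whose ratio of location to scale is determined by $\vartheta$. By part (c), the choice $\mu=\mu_W$ gives $\vartheta=\theta+O(W^{-1/3})$.

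\subsection{Universality}

Under Assumption~\ref{ass}, $g(p)-g(q)$ agrees to second order at $q$ with its counterpart for a logistic law. This alone does not transfer optimality, since a rejector might profit from rare, large changes of its threshold. The next result rules this out.

\begin{proposition}\label{prop:moment}
Let $G$ be bounded and concave on $[0,1]$, with $G(0)=0$. Suppose that $G''$ exists and is Lipschitz near $q$, and that $G'(q)>0>G''(q)$. Let $V_G$ be the supremum of $\av{G(p)}$ over feasible schedules. Then every feasible schedule satisfies
\[
\av{|p-q|^3}\le C_G\big(\eW+V_G-\av{G(p)}\big),
\]
where $C_G$ depends only on $G$ and $q$.
\end{proposition}

The proof is given in Appendix~\ref{app:moment}. The quota compares the path $N$ with a translate of itself, so it is preserved by monotone operations that commute with translations. Limiting the slope of the path is such an operation, and by concavity it improves any schedule with large excursions. Combining the two propositions gives our main result.

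\begin{theorem}\label{thm:main}
The determinantal rejector with $\mu=\mu_W$ satisfies
\[
R(r_{\mu_W},e^B)\le R_W^*+C\,\frac{\log^2W}{W}.
\]
Conversely, for every server $e$ and every feasible rejector $r$, with $p_t=P(a_t=1\mid a_1,\dots,a_{t-1})$,
\[
\av{(p-p^*)^2}\le C\big(R(r,e)-R^*_W+\eW\big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Once queries have been ranked, the rejector depends on the data distribution only through the product $\tau f(\tau)$.

\section{Computationally feasible algorithms}\label{sec:alg}

\paragraph{Training.} We keep the two stages of \citet{wu2025} but change the second loss, for the reason given in Appendix~\ref{app:compare}. The server $\hat e=\arg\max_i\hat\eta_i$ and a real-valued score $\hat\Delta$ are trained with
\[
L_1=-\log\hat\eta_y(x),\qquad
L_2=\big(\hat\Delta(x)-\one_{m(x)\ne y}+c_e+c_1\one_{\hat e(x)\ne y}\big)^2.
\]
The rejector then uses the rank $\hat U_t$ of $\hat\Delta(X_t)$. We treat the law of $\hat\Delta(X)$, which involves no labels, as known.

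\begin{theorem}\label{thm:learn}
Let $\epsilon_1$ be the excess $L_1$-risk of $\hat\eta$, and let $\epsilon_2$ be the excess $L_2$-risk of $\hat\Delta$ given $\hat e$, both relative to all measurable functions. Compute $\mu$ from \eqref{eq:params} with $(1+\gamma)\theta$ in place of $\theta$, where $|\gamma|\le1/2$. The resulting rejector $\hat r$ is feasible, and
\[
R(\hat r,\hat e)-R^*_W\le c_1\sqrt{2\epsilon_1}+\sqrt{\epsilon_2}+C|\gamma|W^{-2/3}+C\eW.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:learn}.

\paragraph{Inference.} Algorithm~\ref{alg} evaluates \eqref{eq:policy} by \eqref{eq:telescope} and Cramer's rule. After a local answer, $M(s)$ changes by one column replacement, a cyclic permutation of columns and a scaling of rows. Its inverse can therefore be updated by the Sherman--Morrison formula. Given the roots, each query takes $O(W^2)$ operations in exact arithmetic.

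\begin{algorithm}
\caption{Determinantal rejector}\label{alg}
\begin{algorithmic}[1]
\Require Client $m$, server $\hat e$, score $\hat\Delta$, roots \eqref{eq:roots}.
\State $s\gets(1-d,\dots,0)$
\For{$t=1,2,\dots$}
\State $w^\top\gets$ first row of $M(s)^{-1}$
\State $p\gets\big(\Omega-w^\top v(t,d-1)\big)\big/\big(\Omega-w^\top v(t-1,d-1)\big)$
\If{$\hat U_t<p$} output $\hat e(X_t)$
\Else{} output $m(X_t)$ and set $s\gets(s_2,\dots,s_d,t)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Limited memory.} The determinantal rejector remembers a whole window, and a small device may prefer less state. A rejector \emph{has $b$ bits} if it keeps one of $2^b$ states, and the law of its decision and next state depends only on $t$, the current state and the current query. Thus a clock and read-only tables are free. A rejector is a \emph{counter rule} if its probability of deferring, given the past, is a function $\bar p(j)$ of $j=N_{t-1}-N_{t-W}$, with $\bar p(k)=0$ and $0<\bar p(j)<1$ for $j<k$.

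\begin{theorem}\label{thm:memory}
For all large $W$, the following hold.
\begin{enumerate}
\item[(a)] Every feasible rejector with at most $cW^{1/3}$ bits has $R(r,e)\ge R^*_W+cW^{-2/3}$ for every $e$.
\item[(b)] The same lower bound holds for every counter rule.
\item[(c)] For every $b\ge C\log W$, some feasible rejector with $b$ bits has
\[
R(r,e^B)\le R^*_W+C\frac{\log W}{\sqrt{bW}}+C\eW.
\]
The excess is $o(W^{-2/3})$ when $b/(W^{1/3}\log^2W)\to\infty$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:memory}. Part (c) bounds the working memory only. It does not bound the cost of computing the tables.

\section{Conclusion}

Under a hard rate limit, the Bayes rule for L2H is a control policy with an exponentially large state space. We determined its risk and gave an explicit rule that matches it, both up to $O(\log^2W)$ per window. We also located, up to logarithms, the memory needed to attain the second-order term. The results are asymptotic and assume i.i.d.\ queries and a fixed rate $q$. We have not run experiments or studied finite-precision arithmetic. We do not know whether the determinantal rejector loses only $O(1)$ per window, or whether several simultaneous windows admit a similar solution.

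\appendix

\section{Comparison with earlier rejectors}\label{app:compare}

With exact calibration, the post-hoc rule of \citet{wu2025} makes i.i.d.\ Bernoulli$(q)$ decisions. By the central limit theorem, it violates \eqref{eq:quota} in a fraction $1/2+o(1)$ of the windows. Blocking it whenever the quota is exhausted gives a counter rule. Counter rules are also the discrete-time form of the stock-dependent policies of \citet{balseiro}. A token bucket with polynomially many levels has $O(\log W)$ bits. Theorems~\ref{thm:main} and~\ref{thm:memory} give the following comparison.

\begin{center}
\begin{tabular}{lc}
\toprule
Feasible rejector & Excess loss per window, $W(R-R_W^*)$\\
\midrule
Post-hoc rule with blocking, or any counter rule & $\Omega(W^{1/3})$\\
Token bucket with arbitrary thresholds & $\Omega(W^{1/3})$\\
Determinantal rejector & $O(\log^2W)$\\
\bottomrule
\end{tabular}
\end{center}

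The rejector loss of \citet{wu2025} elicits $\log(1+\Delta(x)/\eta_{m(x)}(x))$ wherever this is defined. That score has the sign of $\Delta$, which suffices when requests have a price. A quota requires the ordering of $\Delta$, so Section~\ref{sec:alg} uses the squared loss.

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Let $P(z)=z^{k+1}(z-1)^{d-1}=z^W(1-1/z)^{d-1}=\phi(z)^W$. The maximum of $|P|$ on $[0,1]$ is $r_0^W$, so the set $\{|P|>r_0^W\}$ avoids $[0,1]$. By the maximum principle it has no bounded component, so it is connected. On this set $\phi$ is a proper analytic map to $\{|\zeta|>r_0\}$, and $\phi(z)\sim z$ at infinity. It therefore has degree one and is a bijection.

The inverse commutes with conjugation. It maps the upper half-plane part of its domain into the upper half-plane, and it maps $(r_0,\infty)$ into $(1,\infty)$. The $z_l$ thus consist of conjugate pairs, together with one real root larger than $1$ if $d$ is odd. It follows that $A>0$ and $\Lambda:=\prod_l(1-1/z_l)>0$. Also $h$ is real, since conjugation applies the same row permutation to its numerator and denominator. Adding $1$ to every $s_j$ multiplies $h(s)$ by $A$.

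\paragraph{The eigenvector equation.} The definition of $v$ and \eqref{eq:bethe} give
\[
v(u,d)=v(u,d-1)-v(u-1,d-1),\qquad v(s_1+W,d-1)=\Omega\,v(s_1,0).
\]
Multiplying row $l$ of $M(s_2,\dots,s_d,u)$ by $1-1/z_l$ turns this matrix into $[v(s_2,1),\dots,v(s_d,d-1),v(u,d)]$. Summing over $u$ in the last column gives
\begin{equation}\label{eq:telescope}
\Lambda F_t(s)=\frac{\det\big[v(s_2,1),\dots,v(s_d,d-1),\ \Omega\,v(s_1,0)-v(t-1,d-1)\big]}{\det M(0,\dots,d-1)}.
\end{equation}
When $t=s_d+1$, the subtracted vector repeats a column. Moving the last column to the front then gives
\begin{equation}\label{eq:eigen}
F_{s_d+1}(s)=\sum_{u=s_d+1}^{s_1+W}h(s_2,\dots,s_d,u)=\frac{\omega}{\Lambda}\,h(s).
\end{equation}
If $s$ is admissible, so is every tuple in the sum.

\paragraph{Part (a).} Let $S$ be the set of $\mu>0$ for which $h$ is positive on all admissible tuples. There are finitely many such tuples up to translation, and $h$ is continuous in $\mu$. Hence $S$ is open.

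As $\mu\to\infty$, we have $z_l\sim r_0\exp(\mu+\ii\pi(2l-d-1)/W)$. By the Vandermonde formula,
\[
\frac{h(s)}{(r_0\exp\mu)^{\sum_j(s_j-j+1)}}\longrightarrow\prod_{j<j'}\frac{\sin(\pi(s_{j'}-s_j)/W)}{\sin(\pi(j'-j)/W)}>0.
\]
Hence $S$ is nonempty.

At a limit point of $S$ in $(0,\infty)$ we have $h\ge0$ on admissible tuples. If $h(s)=0$, then \eqref{eq:eigen} forces $h(s_2,\dots,s_d,s_d+1)=0$. Repeating this step, $h$ vanishes at a tuple of consecutive integers. Its value there is a power of $A$, which is a contradiction. Hence $S$ is closed, and $S=(0,\infty)$. The claims about $p_t^*$ follow from \eqref{eq:policy}.

\paragraph{Part (b).} Along a feasible schedule, let $\Psi_t=A^{-t}F_t(s)$, where $s$ is the state before query $t$. This depends only on the ages $t-s_j$, so it takes finitely many positive values. Put $w_1=A$ and $w_0=A\Lambda/\omega$. A deferral gives $\Psi_{t+1}=\Psi_t\,p^*_t/w_1$. By \eqref{eq:eigen}, a local answer gives $\Psi_{t+1}=\Psi_t(1-p_t^*)/w_0$. Since $\log\Psi_t$ is bounded, its expected increments average to zero:
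\[
\av{p\log\frac{p^*}{w_1}+(1-p)\log\frac{1-p^*}{w_0}}=0.
\]
Here $p_t=0$ whenever $p_t^*=0$, and $0\log0=0$. Equivalently,
\begin{equation}\label{eq:verify}
\av{p\log\frac{p}{w_1}+(1-p)\log\frac{1-p}{w_0}}=\av{\KL(p\|p^*)}.
\end{equation}
Multiplying \eqref{eq:bethe} over the $d$ roots gives $A^W\Lambda^{d-1}=\omega^d$, so $w_1^{k+1}w_0^{d-1}=\omega$. After taking logarithms and dividing by $W$, this reads
\[
\rho\log\frac{w_1}{\rho}+(1-\rho)\log\frac{w_0}{1-\rho}=\mu.
\]
By definition $\log(w_1/\rho)=\mu+(1-\rho)\vartheta$, and therefore $\log(w_0/(1-\rho))=\mu-\rho\vartheta$. Substituting both into \eqref{eq:verify} gives \eqref{eq:identity}.

\paragraph{Part (c).} All estimates below are uniform for $\rho$ near $q$. Put $\sigma_\rho^2=\rho(1-\rho)$ and $\alpha=\pi(1-\rho)$. For $\operatorname{Re}w>0$ and $|\operatorname{Im}w|<\pi$, let $z(w)=\phi^{-1}(r_0\exp w)$ and $\mathcal L(w)=\log z(w)$. Then $\log A$ is the sum of $\mathcal L(\mu+\ii y)$ over the grid of spacing $2\pi/W$ on $[-\alpha,\alpha]$, including both endpoints.

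With principal logarithms, let
\[
\Phi(z)=\rho\log\frac z\rho+(1-\rho)\log\frac{1-z}{1-\rho}.
\]
Near $\rho$ we have $\Phi(z)=-(z-\rho)^2/(2\sigma_\rho^2)+O(|z-\rho|^3)$. In the upper half-plane $\log(z-1)=\log(1-z)+\ii\pi$, so
\begin{equation}\label{eq:Phi}
w-\ii\alpha=\Phi(z(w))\qquad(0<\operatorname{Im}w<\pi).
\end{equation}
The equation $\Phi(z)=\mu$ has a solution $z_*=\rho+\ii\sigma_\rho\sqrt{2\mu}+O(\mu)$. By injectivity of $\phi$, this solution is $z(\mu+\ii\alpha)$. In particular $\log|z_*|=\log\rho+O(\mu)$.

Differentiation gives
\[
\frac{dw}{dz}=\Phi'(z)=\frac{z-\rho}{z(z-1)},\qquad
\mathcal L''(w)=\frac{(1-\rho)z(z-1)}{(z-\rho)^3}.
\]
For $w=\mu+\ii y$ with $0<y\le\alpha$, both $w$ and $z(w)$ are bounded. Hence \eqref{eq:Phi} gives $|w-\ii\alpha|\le C|z-\rho|^2$, and so $|\mathcal L''(w)|\le C|w-\ii\alpha|^{-3/2}$. By symmetry, $\int_{-\alpha}^\alpha|\mathcal L''(\mu+\ii y)|\,dy\le C\mu^{-1/2}$. The trapezoid rule now gives
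\[
\log A=WI+\log|z_*|+O(\mu^{-1/2}/W),\qquad
I=\frac1{2\pi}\int_{-\alpha}^{\alpha}\mathcal L(\mu+\ii y)\,dy.
\]

Changing variables, $I=\frac1{2\pi\ii}\int\Phi'(z)\log z\,dz$ along an arc from $\bar z_*$ to $z_*$ that avoids $(-\infty,0]$. The pole of $\Phi'$ at $1$ is cancelled by the zero of $\log z$. We may therefore replace the arc by the vertical segment with the same endpoints. Since $\Phi=\mu$ at both endpoints, integration by parts gives
\[
I=\frac1{2\pi\ii}\int_{\bar z_*}^{z_*}\frac{\mu-\Phi(z)}{z}\,dz
=\frac1{2\pi\rho}\int_{|y|\le\sigma_\rho\sqrt{2\mu}}\Big(\mu-\frac{y^2}{2\sigma_\rho^2}\Big)dy+O(\mu^2)
=\frac{\sigma_\rho(2\mu)^{3/2}}{3\pi\rho}+O(\mu^2).
\]
The total error in $\log(A/\rho)$ is $O(W\mu^2+\mu+\mu^{-1/2}/W)=O(W^{-1/3})$. Dividing by $1-\rho$ and using $\sigma_\rho=\sigma+O(1/W)$ proves (c). \qed

\section{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

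Constants in this appendix depend on $G$ and $q$. The first lemma repairs a schedule that is nearly feasible.

\begin{lemma}\label{lem:repair}
For any schedule and any integer $k'\ge k$,
\[
V_G\ge\av{G(p)}-\|G\|_\infty\Big(\frac{k'-k}{k'}+\av{\one\{N_t-N_{t-W}\ge k'\}}\Big).
\]
\end{lemma}

\begin{proof}
First replace $p_t$ by $0$ whenever the original schedule has $N_{t-1}-N_{t-W}\ge k'$. This costs at most the last term. The new schedule respects the quota $k'$, as one sees by considering its last deferral in any window.

Next number its deferrals consecutively. Keep those whose numbers lie in a uniformly random set of $k$ residues modulo $k'$, chosen at the start. Deferrals in one window have distinct residues, so the result is feasible. The number of the next deferral is known in advance. Hence this step multiplies $p_t$ by a predictable indicator, whose mean given $(U_u)_{u\ge1}$ is $k/k'$. Since $G(0)=0$, it multiplies $\av{G(p)}$ by $k/k'$.
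\end{proof}

The second lemma follows a slope-limited version of $N$ while keeping the deferral probability capped.

\begin{lemma}\label{lem:shape}
Let $\kappa,\nu>0$ with $\kappa+2\nu\le1$. Given a schedule, put
\[
y_t=\min_{0\le u\le t}\{N_u+(\kappa+\nu)(t-u)\}.
\]
There is a schedule $(\tilde a,\tilde p)$, with partial sums $\tilde N$, such that:
\begin{enumerate}
\item[(i)] $\tilde N_t\le N_t$ and $\E\exp(\nu|y_t-\tilde N_t|/2)\le12/\nu^2$ for all $t$;
\item[(ii)] for each $t$, either $\tilde p_t\in\{\kappa,\kappa+2\nu\}$ or $\tilde p_t=p_t<\kappa$;
\item[(iii)] $2\nu\av{\one\{\tilde p=\kappa+2\nu\}}\le\av{(p-\kappa)_+}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the same uniform variables, and set
\[
\tilde p_t=\begin{cases}
\kappa+2\nu&\text{if }\tilde N_{t-1}<y_{t-1},\\
\kappa&\text{if }y_{t-1}\le\tilde N_{t-1}<N_{t-1},\\
\min(p_t,\kappa)&\text{if }\tilde N_{t-1}=N_{t-1}.
\end{cases}
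\]
Since $y\le N$ and the counts are integers, induction gives $\tilde N\le N$. Property (ii) is immediate. In every case,
\[
\tilde p_t-p_t\ge2\nu\one\{\tilde p_t=\kappa+2\nu\}-(p_t-\kappa)_+.
\]
Since $\av{\tilde p-p}\le0$, this proves (iii).

Let $Z_t=y_t-\tilde N_t$. We have $y_t=\min(N_t,y_{t-1}+\kappa+\nu)$. Thus $0\le y_t-y_{t-1}\le\kappa+\nu$ and $|Z_t-Z_{t-1}|\le1$. If $Z_{t-1}\ge1$, then $\tilde p_t=\kappa+2\nu$, so the conditional drift of $Z$ is at most $-\nu$. If $Z_{t-1}\le-1$, then $y_{t-1}+1\le N_t$, so $y$ increases by exactly $\kappa+\nu$. In this case $\tilde p_t\le\kappa$, and the drift is at least $\nu$.

Thus $|Z|$ has drift at most $-\nu$ when $|Z_{t-1}|\ge1$, and $|Z_t|\le2$ otherwise. Using $\exp x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E\exp(\nu|Z_t|/2)\le(1-\nu^2/4)\,\E\exp(\nu|Z_{t-1}|/2)+3.
\]
Since $Z_0=0$, this proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
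Choose $\delta_0>0$ so that $[q-3\delta_0,q+3\delta_0]\subset(0,1)$, and so that $G'>0$ and $-C\le G''\le-c$ on this interval. Fix $\delta\in[1/W,\delta_0]$. Let $\nu=\lambda\delta$, where the constant $\lambda\in(0,1]$ is chosen below. Fix a sign, and write $x_t=\pm(p_t-q)$ and $p_0=q\pm\delta$.

\emph{Upper sign.} Apply Lemma~\ref{lem:shape} with $\kappa=q+\delta$. If $u$ attains the minimum defining $y_t$, then using $u+W$ for $y_{t+W}$ shows that $y_{t+W}-y_t\le k$. Feasibility gives $N_t-N_u\le k+q(t-u)$, so $0\le N_t-y_t\le k$. With (i), this gives $\av{\tilde p-p}=0$.

\emph{Lower sign.} Apply the lemma to $(1-a_t,1-p_t,1-U_t)$ with $\kappa=1-q+\delta$, and complement the result. Now $\tilde N\ge N$, so $\av{\tilde p-p}\ge0$. The exponential bound in (i) holds with
\[
y_t=\max_{0\le u\le t}\{N_u+(q-\delta-\nu)(t-u)\}.
\]
For $t\ge W$ we again have $y_{t+W}-y_t\le k$. Indeed, let $u$ attain the maximum for $y_{t+W}$. If $u\ge W$, use $u-W$ for $y_t$. Otherwise use $u$ itself, together with $(q-\delta)W\le k$.

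\emph{The new schedule is nearly feasible.} Let $j=\lceil(2/\nu)\log(12W/\nu^2)\rceil$. For either sign, Markov's inequality gives $P(|y_t-\tilde N_t|\ge j)\le1/W$. Hence $P(\tilde N_t-\tilde N_{t-W}\ge k+2j)\le2/W$ for $t\ge2W$. By Lemma~\ref{lem:repair},
\begin{equation}\label{eq:upper}
\av{G(\tilde p)}\le V_G+C_\lambda\frac{\log W}{\delta W}.
\end{equation}

\emph{The new schedule earns more.} Let $D(p)=G(p_0)+G'(p_0)(p-p_0)-G(p)$. For $|p-p_0|\le2\delta_0$ we have $c(p-p_0)^2\le D(p)\le C(p-p_0)^2$. Since $D$ is convex, the lower bound extends to $[0,1]$ with a smaller constant. By (ii),
\[
D(p_t)-D(\tilde p_t)\ge c\,(x_t-\delta)_+^2-C\nu^2\one\{\tilde p_t=p_0\pm2\nu\}.
\]
Also $G(\tilde p)-G(p)=G'(p_0)(\tilde p-p)+D(p)-D(\tilde p)$, and the linear term has a nonnegative average for both signs. By (iii),
\[
\av{G(\tilde p)}-\av{G(p)}\ge c\av{(x-\delta)_+^2}-C\lambda\delta\av{(x-\delta)_+}.
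\]
These constants do not depend on $\lambda$. Fix $\lambda$ with $C\lambda\le c$. Together with \eqref{eq:upper}, this gives
\begin{equation}\label{eq:tail}
\av{(x-\delta)_+(x-2\delta)}\le C\Big(V_G-\av{G(p)}+\frac{\log W}{\delta W}\Big).
\end{equation}

\emph{Integration over scales.} For $0<x\le1$, put $u=\min(1,\delta_0/x)\ge\delta_0$. Then
\[
\int_0^{\delta_0}(x-\delta)_+(x-2\delta)\,d\delta=x^3u\Big(1-\frac32u+\frac23u^2\Big)\ge\frac{\delta_0x^3}{6}.
\]
The range $\delta<1/W$ contributes at most $1/W$. Integrate \eqref{eq:tail} over $[1/W,\delta_0]$. The integral commutes with $\av{\cdot}$ because the integrand is uniformly Lipschitz in $\delta$. We obtain $\av{x_+^3}\le C(V_G-\av{G(p)}+\eW)$. Adding the bounds for the two signs completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:bayes} and~\ref{thm:main}}\label{app:main}

For a schedule, define its true cost and its entropy cost by
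\[
\Gamma=g(q)-\av{g(p)},\qquad J=\av{\KL(p\|\rho)}+\theta\av{\rho-p}.
\]
Let $\Gamma^*$ and $J^*$ be their infima over feasible schedules, and put $\beta=\sigma^2/f(\tau)$.

\begin{lemma}\label{lem:transfer}
We have $\Gamma^*=\beta J^*+O(\eW)$. Moreover, every feasible schedule satisfies
\[
\Gamma-\Gamma^*\le C(J-J^*+\eW),\qquad J-J^*\le C(\Gamma-\Gamma^*+\eW).
\]
\end{lemma}

\begin{proof}
Let $g_0(p)=\tau p+\beta(\KL(0\|q)-\KL(p\|q))$. Near $q$ we have $g''=-1/f(Q)$. Thus $g$ and $g_0$ both satisfy the hypotheses of Proposition~\ref{prop:moment}. At $q$, both have first derivative $\tau$ and second derivative $-1/f(\tau)$.

Since $\beta\theta=\tau$ and $|\rho-q|\le1/W$, every schedule satisfies
\begin{equation}\label{eq:g0}
g_0(q)-\av{g_0(p)}=\beta J+O(1/W).
\end{equation}
Taylor's theorem near $q$, and boundedness elsewhere, give $|\Gamma-\beta J|\le C\av{|p-q|^3}+C/W$. Applying Proposition~\ref{prop:moment} to $g$ and to $g_0$ yields, for feasible schedules,
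\[
|\Gamma-\beta J|\le C\big(\eW+\min\{\Gamma-\Gamma^*,\,J-J^*\}\big).
\]
Taking near-minimizers of each cost proves the first claim. Subtracting it from this bound proves the other two.
\end{proof}

Take $\mu=\mu_W$, so that $\vartheta=\theta+O(W^{-1/3})$. For a feasible schedule $\av{p}\le k/W<\rho$, so both terms of $J$ are nonnegative. Hence \eqref{eq:identity} gives
\begin{equation}\label{eq:J}
J=\big(1+O(W^{-1/3})\big)\big(\mu_W+\av{\KL(p\|p^*)}\big).
\end{equation}
It follows that $J^*=\mu_W+O(1/W)$, and that $r_{\mu_W}$ has $J-J^*=O(1/W)$. By Lemma~\ref{lem:transfer}, both $\Gamma^*$ and the true cost of $r_{\mu_W}$ equal $\beta\mu_W+O(\eW)$.

By the reduction to schedules in Section~\ref{sec:formulation}, every feasible $r$ has $R(r,e)\ge R_q+\Gamma$. For a schedule used with $e^B$, equality holds for a suitable ultrafilter. Therefore
\[
R_q+\beta\mu_W-C\eW\le R_W^*\le R(r_{\mu_W},e^B)\le R_q+\beta\mu_W+C\eW.
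\]
Since $\beta\mu_W$ is the middle term in Theorem~\ref{thm:bayes}, this proves that theorem and the first part of Theorem~\ref{thm:main}.

It also shows that $\Gamma-\Gamma^*\le R(r,e)-R_W^*+C\eW$ for every feasible $r$. By Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:converse}
J-\mu_W\le C\big(R(r,e)-R^*_W+\eW\big).
\end{equation}
By \eqref{eq:J}, the same bound holds for $\av{\KL(p\|p^*)}$ with a larger constant. Pinsker's inequality gives the second part of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

The ranks $\hat U_t$ are i.i.d.\ uniform. Hence the decisions of $\hat r$ have the same law as those of $r_\mu$, where $\mu=(1+\gamma)^{2/3}\mu_W$. Proposition~\ref{prop:exact}(c) gives $\vartheta=(1+\gamma)\theta+O(W^{-1/3})$. As in \eqref{eq:J}, this schedule has $J=(1+O(|\gamma|+W^{-1/3}))\mu_W$. By Lemma~\ref{lem:transfer},
\[
R(r_\mu,e^B)\le R_W^*+C|\gamma|W^{-2/3}+C\eW.
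\]

Fix $p$, and let $\xi=\one\{\hat U<p\}-\one\{U<p\}$. Then $|\xi|\le1$, and $\E[\hat\Delta\xi]\ge0$ by the Neyman--Pearson lemma. Therefore
\[
\E\big[\Delta_{\hat e}\one\{\hat U<p\}\big]\ge g(p)-\E[\Delta-\Delta_{\hat e}]-\E|\hat\Delta-\Delta_{\hat e}|.
\]
We have $\Delta-\Delta_{\hat e}=c_1(\max_i\eta_i-\eta_{\hat e})\le c_1\|\eta-\hat\eta\|_1$. By the inequalities of Pinsker and Jensen, its mean is at most $c_1\sqrt{2\epsilon_1}$. Also $\epsilon_2=\E(\hat\Delta-\Delta_{\hat e})^2$, so the last term is at most $\sqrt{\epsilon_2}$. Apply the display conditionally on the past with $p=p_t^*$, and average over $t$. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

By \eqref{eq:converse}, parts (a) and (b) follow once we show that $J\ge(1+c)\mu_W$.

\paragraph{Part (a).} Let $\Sigma_j$ be the memory state at time $jW$. For $1\le i\le W$, let $u_j(i)$ be the largest value of $N_{jW+i}-N_{jW}$ that has positive probability given $\Sigma_j$. Past and future decisions are independent given $\Sigma_j$. Hence feasibility forces $N_{jW}-N_{(j-1)W+i}+u_j(i)\le k$ almost surely. For $t=(j-1)W+i$, it follows that $N_t$ lies in the integer interval
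\[
I_t=\big[\,N_{jW}+u_j(i)-k,\ \ N_{(j-1)W}+u_{j-1}(i)\,\big].
\]
Let $n$ be a multiple of $W$. The intervals $I_1,\dots,I_n$ are determined by $\Theta=(\Sigma_j,N_{jW})_{0\le j\le n/W}$, and their cardinalities telescope. With $H$ denoting Shannon entropy,
\begin{equation}\label{eq:width}
\sum_{t\le n}|I_t|\le W(\rho n-N_n)+W^2,\qquad H(\Theta)\le\Big(\frac nW+1\Big)\big(b+\log(W+1)\big).
\end{equation}

Let $P_\rho$ be the law of i.i.d.\ Bernoulli$(\rho)$ decisions. Let $\mathcal K$ be the one-step transition operator of their partial sums on $\ell^2(\mathbb Z)$. For an interval $I$, the matrix $\one_I\mathcal K^*\mathcal K\one_I$ is tridiagonal, with diagonal $1-2\sigma_\rho^2$ and off-diagonal $\sigma_\rho^2$. Its largest eigenvalue is $1-2\psi(|I|)$, where
\[
\psi(x)=2\sigma_\rho^2\sin^2\frac{\pi}{2x+2}.
\]
Thus $\|\mathcal K\one_I\|\le\exp(-\psi(|I|))$. The function $\psi$ is decreasing and convex on $[1,\infty)$.

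For fixed intervals, $P_\rho(N_t\in I_t\text{ for all }t\le n)$ is the $\ell^1$ norm of $\mathcal K\one_{I_n}\cdots\mathcal K\one_{I_1}\mathcal K\one_{\{0\}}$. This vector has at most $n+2$ nonzero entries. The probability is therefore at most $\sqrt{n+2}\,\exp(-\sum_t\psi(|I_t|))$.

Let $P_a$ be the law of $(a_1,\dots,a_n)$. Given $\Theta$, it is supported on such an event. By the chain rule,
\[
\sum_{t\le n}\E\,\KL(p_t\|\rho)=\KL(P_a\|P_\rho)\ge\E\,\KL(P_{a\mid\Theta}\|P_\rho)-H(\Theta)
\ge\E\sum_{t\le n}\psi(|I_t|)-\log(n+2)-H(\Theta).
\]
Put $B=W\av{\rho-p}\ge1$. Jensen's inequality and \eqref{eq:width} give
\[
J\ge\psi(B)+\frac{\theta B}{W}-\frac{b+\log(W+1)}{W}.
\]
Since $\psi(B)\sim\pi^2\sigma_\rho^2/(2B^2)$ for large $B$, the infimum of the first two terms is
\[
\big(\tfrac32+o(1)\big)(\pi\sigma\theta/W)^{2/3}=\big(3^{1/3}+o(1)\big)\mu_W.
\]
This proves (a) when $b\le cW^{1/3}$ with $c$ small.

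\paragraph{Part (b).} The last $W$ decisions of a counter rule form an irreducible Markov chain on words with at most $k$ ones. Direct substitution shows that its stationary law gives a word with $T$ ones a weight proportional to $\prod_{j<T}\bar p(j)/(1-\bar p(j))$. This law is exchangeable. Under it, let $a$ be the last decision, $j=T-a$ and $p=\bar p(j)$. Then
\begin{equation}\label{eq:stein}
\E[(a-T/W)\chi(T)]=0\quad\text{for every function }\chi.
\end{equation}

We may assume $J\le2\mu_W$. Then $\E(k-j)\le W\av{\rho-p}=O(W^{1/3})$, and Pinsker's inequality gives $\E|p-q|=O(W^{-1/3})$. Fix $\epsilon>0$; the implied constants below may depend on it. Put
\[
B=(2\sigma^2W/\theta)^{1/3},\qquad x=(k-j)/B,\qquad \varphi(x)=\frac1{x+\epsilon}-2^{-1/3}.
\]
Take $\chi(T)=\varphi((k-T)/B)=\varphi(x)-a\varphi'(x)/B+O(B^{-2})$ in \eqref{eq:stein}. Since $\E|T/W-q|=O(W^{-2/3})$, we get
\[
\E[(p-q)\varphi(x)]=\sigma^2\E\varphi'(x)/B+O(W^{-2/3}).
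\]
The variational formula for relative entropy gives $\KL(p\|q)\ge\lambda(p-q)-\sigma^2\lambda^2/2-C|\lambda|^3$ for $|\lambda|\le1$. Take $\lambda=-2\varphi(x)/B$, and add the bound $\theta\av{\rho-p}\ge\theta B\,\E x/W=2\sigma^2\E x/B^2$. The result is
\[
J\ge\frac{2\sigma^2}{B^2}\,\E\big[x-\varphi'(x)-\varphi(x)^2\big]-O(1/W).
\]
The bracket equals $x+2^{2/3}/(x+\epsilon)-2^{-2/3}$, which is at least $3\cdot2^{-2/3}-\epsilon$. Letting $W\to\infty$ and then $\epsilon\to0$ gives $J\ge((12/\pi^2)^{1/3}-o(1))\mu_W$, uniformly over counter rules. Since $12>\pi^2$, this proves (b).

\paragraph{Part (c).} Let $1\le\ell\le W$. Divide time into cells by a $W$-periodic grid with $\ell$ cells per period, each of length at most $\lceil W/\ell\rceil$. Let $T_j$ be the number of deferrals of $r_{\mu_W}$ in cell $j$. Generate $T'_j$ from the preceding $\ell-1$ values, using the conditional law of $T_j$ given its $\ell-1$ predecessors. By induction, any $\ell$ consecutive terms of $T'$ have the same law as the corresponding terms of $T$. In particular, they sum to at most $k$. Since conditioning reduces entropy, $H(T'_1,\dots,T'_n)\ge H(T_1,\dots,T_n)$.

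Put $u=\lceil(\lceil W/\ell\rceil\log W)^{1/2}\rceil$. Call a binary word in a cell \emph{straight} if its partial sums stay within $u$ of the line joining their endpoints. For a uniformly random word with a given total, the $i$th partial sum deviates from this line by more than $u$ with probability at most $2\exp(-2u^2/i)\le2/W^2$ \citep[Section~6]{hoeffding}. Thus all but a fraction $2/W$ of these words are straight.

Fill cell $j$ with a uniformly random straight word of total $T_j'$. Run the resulting process as a schedule, using its conditional probabilities. It has the same mean deferral rate as $r_{\mu_W}$. Its entropy per query is smaller by at most $O(1/W)$, because uniform filling maximizes entropy given the totals. Now $J$ is an affine function of the mean rate minus the entropy per query. Hence this schedule has $J\le\mu_W+O(1/W)$.

Interpolate its count linearly between grid points. The increment of the interpolation over any window is a convex combination of two sums of $\ell$ consecutive totals, so it is at most $k$. The schedule therefore respects the quota $k+2u$. Apply the residue step of Lemma~\ref{lem:repair} with $G=g_0$, and fix the best set of residues. By \eqref{eq:g0}, the resulting feasible schedule has $J-J^*\le Cu/W$. By Lemma~\ref{lem:transfer}, its risk with $e^B$ is at most $R_W^*+Cu/W+C\eW$. The same residue set serves for every ultrafilter, because the underlying finite chain is asymptotically periodic and we may start it in a stationary law; the construction is then $W$-periodic and all averages converge. A stationary start changes neither feasibility nor \eqref{eq:identity}.

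To compute its next probability, the rejector needs the previous $\ell-1$ totals, the partial sum in the current cell, the interval of totals for which the current prefix is straight, and a counter modulo $k+2u$. These take $O(\ell\log W)$ bits. Taking $\ell=\min\{W,\lfloor b/(C\log W)\rfloor\}$ gives $u/W\le C\log W/\sqrt{bW}+C\eW$, which proves (c). \qed

\end{document}
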